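# One Edge at a Time: An Elementary Proof that Percolation Graph Matching Tolerates Noisy Seeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching aligns two networks by repeatedly matching a pair of nodes that has $r$ neighbouring pairs among the seeds and the earlier matches. Kazemi, Hassani and Grossglauser studied this procedure on correlated Erdős–Rényi graphs with partially overlapping vertex sets, for fixed $r\ge2$ and $n^{-1}\ll p\le n^{-5/6-\epsilon}$. Their theorem says that a supercritical number of random correct seeds suffices to match almost all common nodes, even in the presence of $O(n)$ random wrong seeds.

We give a short, self-contained proof of this theorem. Errors are counted by deleting one edge or one seed at a time. A union bound then shows that no set of nodes as small as the set of errors can stop the correct pairs from percolating. The only probabilistic inequalities used are those of Markov and Chernoff.

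## 1. INTRODUCTION

Given two networks on overlapping sets of nodes, graph matching asks which nodes are the same, using only the edges. Percolation graph matching (PGM) starts from a set of seed pairs. Each seed gives a mark to its neighbouring pairs, and a pair that collects $r$ marks is matched and gives marks in turn.

The main theorem of Kazemi, Hassani and Grossglauser [4] concerns a PGM algorithm called **NoisySeeds**. In a sparse random graph model with random seeds, it states that linearly many wrong seeds do essentially no harm, even when $r=2$. Two things have to be shown: wrong matches do not multiply, and the few that occur do not stop the correct ones.

For the first, [4] estimates the probability that a wrong pair gets two marks, with cases for where the marks come from and for which nodes coincide. For the second, it compares the algorithm with time-shifted bootstrap percolation processes and invokes the threshold theorem and a trajectory estimate of Janson, Łuczak, Turova and Vallier [2]. That argument is written for $r=2$, omits some cases, and assumes that marks from conflicting pairs are subtracted. It also gives the edges leading to earlier matches their unconditional probabilities, although those matches depend on the edges.

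We keep the two-step plan of [4] and replace both steps.

**Our Contributions:**

- We bound the errors with a single leave-one-out estimate. It requires only a count of short walks in a graph of small maximum degree, and it takes care of the dependence between matches and edges. The rest of this step is deterministic.
- We prove the required percolation statement directly, from the AM–GM inequality and the Chernoff bound. Its failure probability is small enough to allow a union bound over all possible sets of wrongly matched nodes. Neither the results of [2] nor a step-by-step comparison of processes is needed.

The proof treats all fixed $r\ge2$ together and does not assume that marks are subtracted.

Section 2 discusses earlier work, and Section 3 defines the algorithm and the model. Section 4 states and proves the theorem. Section 5 concludes.

## 2. RELATED WORK

Narayanan and Shmatikov [8] used propagation from seeds to de-anonymize social networks. Korula and Lattanzi [5] and Yartseva and Grossglauser [13] analysed such algorithms when all seeds are correct. The idea of viewing correct matches as bootstrap percolation on the intersection graph comes from [13]. The correlated graph model is due to Pedarsani and Grossglauser [9], and was extended to partial overlap in [4].

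Lubars and Srikant [6] and Yu, Xu and Lin [14] give guarantees for other algorithms with partially correct seeds. Fraiman and Nisenzon [1] study exact recovery with seeds. We know of no proof of the NoisySeeds theorem by an argument different from that of [4].

The threshold for bootstrap percolation on $G(n,p)$ was determined in [2], using an exploration due to Scalia-Tomba [11] that we also use. Kang and Makai [3] gave a simpler proof with exponential error bounds, based on martingales and the giant component. Large deviations are studied in [12]. Our Lemma 4 is a coarse form of these results and is not new as a statement. Its proof is short because we stay a constant factor above the threshold.

The observation behind Lemma 1, that an event defined without an edge is independent of that edge, is standard in percolation theory. It underlies Russo's formula [10], for example.

## 3. ALGORITHM AND MODEL

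### 3.1 Notation

The two graphs are $G_1(V_1,E_1)$ and $G_2(V_2,E_2)$. We put $V_0=V_1\cap V_2$ and $n_0=|V_0|$, and write $iu$ for the edge between $i$ and $u$.

A *pair* $[i,j]$ has a *left* node $i\in V_1$ and a *right* node $j\in V_2$. It is *correct* if $i=j$ and *wrong* otherwise. The numbers of correct and wrong pairs in a set $\mathcal S$ are $\Lambda(\mathcal S)$ and $\Psi(\mathcal S)$. Pairs $[i,j]$ and $[u,v]$ are *neighbours* if $iu\in E_1$ and $jv\in E_2$.

Logarithms are natural, and w.h.p. means with probability tending to $1$ as $n\to\infty$. For a sum $W$ of independent indicators with mean $\mu$, we use the Chernoff bounds [7, Chapter 4]

$$\mathbb P[W\ge x]\le 2^{-x}\quad(x\ge6\mu),\qquad \mathbb P[W\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}\quad(0<\eta<1).\tag{1}$$

### 3.2 The NoisySeeds Algorithm

The input consists of the two graphs, a seed set $\mathcal A_0$ and a threshold $r$.

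```
Algorithm 1: NoisySeeds [4]
  M ← ∅,  Z ← A0
  for each σ in A0: Spread(σ)                    (seed phase)
  while M \ Z is nonempty:
      pick σ in M \ Z at random, add it to Z, and Spread(σ)
  return M

Spread(σ):
  give one mark to every neighbour of σ
  for each pair [i,j] with at least r marks:
      if no pair of M has left node i or right node j, add [i,j] to M
```

The orders of the two "for" loops are left open in [4]. We allow any orders chosen independently of the edges and seeds. To make the random picks, we draw in advance a random ordering of all pairs for each iteration, and pick the first pair in $\mathcal M\setminus\mathcal Z$. Given these orderings, a run is a deterministic function of its input.

The pairs in the output $\mathcal M^*$ are called *matches*. A node lies in at most two matches, one on each side. A match has exactly $r$ marks when it is made, and the pairs that gave them are its *witnesses*. Every witness is a seed or an earlier match.

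The *route* of a witness $[u,v]$ of $[i,j]$ consists of the edges $iu$ and $jv$. A match *uses* its witnesses and the edges on their routes.

### 3.3 The Random Graph Model

In the $G(n,p;t,s)$ model, we first draw $G\sim G(n,p)$. Then, independently for $\ell=1,2$, we form $G_\ell$ by keeping each node with probability $t$ and each edge between kept nodes with probability $s$. Edges of $G_1$ and $G_2$, including those on routes, are always regarded as edges of $G$.

Given $V_1$ and $V_2$, pairs become seeds independently of each other and of the edges. Each correct pair is a seed with probability $\alpha_0$, and each wrong pair with probability at most $w/n$. Thus $\mathbb E[\Lambda(\mathcal A_0)]=\alpha_0nt^2$ and $\mathbb E[\Psi(\mathcal A_0)]\le wn$. Conversely, uniformly sampled wrong pairs with $\mathbb E[\Psi(\mathcal A_0)]\le wn$ fit this model after a change of the constant $w$.

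## 4. PERFORMANCE WITH NOISY SEEDS

Put $q=ps^2$. The quantities denoted $b_{t,s,r}$ and $a_{t,s,r}$ in [4] are

$$b=\left(\frac{(r-1)!}{nt^2q^r}\right)^{1/(r-1)},\qquad a=\Big(1-\frac1r\Big)b .$$

**THEOREM 1** (Theorem 1 of [4]). *Fix an integer $r\ge2$ and constants $s,t\in(0,1]$ and $w,\epsilon>0$. Let the graphs and seeds be as in Section 3.3, with $n^{-1}\ll p\le n^{-5/6-\epsilon}$ and $\mathbb E[\Lambda(\mathcal A_0)]>(1+\epsilon)a$. Then w.h.p. the output of NoisySeeds satisfies*

$$\Lambda(\mathcal M^*)=nt^2\pm o(n)\qquad\text{and}\qquad \Psi(\mathcal M^*)\le n^{2/3}.$$

*In particular, $\Psi(\mathcal M^*)=o(n)$ and $|\mathcal M^*|=nt^2\pm o(n)$.*

The range of $p$ forces $\epsilon<1/6$. Since $a=\Theta\big(n\,(np)^{-r/(r-1)}\big)$, it also gives

$$a=o(n)\qquad\text{and}\qquad a=\Omega(n^{2/3+2\epsilon}).\tag{2}$$

### 4.1 Sketch of the Proof

Let $U$ be the set of nodes that lie in wrong matches.

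**(a) W.h.p. $|U|\le n^{2/3}$.** Two routes of a wrong match form a short closed walk. An edge or seed has essentially no influence on the run before it is first used, so we can delete it and ask whether it would close such a walk. Few edges and seeds do (Lemma 1), and they account for all errors up to a constant factor (Lemmas 2 and 3).

**(b) No set of $n^{2/3}$ nodes stops the percolation.** After a fixed set of this size is removed, bootstrap percolation on the intersection graph fails with probability $e^{-\Omega(a)}$ (Lemma 4). By (2), there are only $e^{o(a)}$ such sets.

### 4.2 Proof of Theorem 1

We condition on the orderings of Section 3.2 and on vertex sets with $|n_0-nt^2|\le n^{2/3}$, which holds w.h.p. Throughout, $n$ is large.

A *link* of a run is a seed or a match, viewed as a two-way connection between its nodes. Two nodes are *$k$-close* in a run if they are joined by a walk with at most $k$ steps along edges of $G$ and at most two steps along links. We write $-$ for an edge step and $\sim$ for a link step.

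- An edge of $G$ is *suspect* if its ends are 3-close in the run with that edge deleted from $G$, $G_1$ and $G_2$.
- A wrong seed is *suspect* if its nodes are 4-close in the run with that seed deleted from $\mathcal A_0$.

Let $S$ be the number of suspect edges and seeds, and let $X$ be the set of their nodes.

**Lemma 1.** $\mathbb E[S]=o(n^{2/3})$.

PROOF. For a potential edge $e$, let $C_e$ be the event that its ends are 3-close in the run without $e$. This event is independent of whether $e\in G$. When $e\notin G$, the run without $e$ is the actual run. Hence

$$\mathbb P[e\text{ is suspect}]=p\,\mathbb P[C_e]=\frac{p}{1-p}\,\mathbb P[C_e,\ e\notin G]\le 2p\,\mathbb P[\text{the ends of }e\text{ are 3-close}].$$

The same reasoning applies to a wrong seed, with $w/n$ in place of $p$. So if $K_k$ counts the ordered pairs of nodes that are $k$-close in the actual run, then

$$\mathbb E[S]\le 2p\,\mathbb E[K_3]+\frac{2w}{n}\,\mathbb E[K_4].$$

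Let $D=n^{1/6-\epsilon}\ge np$. By (1), with probability $1-O(n^{-3})$ every node has degree at most $6D$ and lies in at most $6\log n$ wrong seeds. Each node also lies in at most two matches, whatever the algorithm does. Counting walks on this event, and using $K_k\le n^2$ off it, gives $\mathbb E[K_k]=O(nD^k\log^2n)$ for $k=3,4$. Therefore $\mathbb E[S]=O(D^4\log^2n)=o(n^{2/3})$. ∎

The next two lemmas are deterministic. Call a wrong match *regular* if neither of its nodes is in $X$. At most $2|X|\le4S$ wrong matches are irregular.

**Lemma 2.** *(a) Every wrong seed that is a witness is suspect.*

*(b) If a regular match is the first to use an edge, that edge lies on all of its routes.*

*(c) At most one witness of a regular match is a seed or a correct pair.*

PROOF. Deleting an edge or a seed can only remove marks, and a match that does not use the deleted object keeps all $r$ of its marks. By induction over the steps, the new run therefore reproduces every match made before the first use of that object. The one exception is that a deleted seed may itself be matched earlier. In that case the runs agree up to and including this match.

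(a) Let $[i,j]$ be the first match to use the wrong seed $[u,v]$, and let $[x,y]$ be another of its witnesses. In the run without this seed, either $[u,v]$ is matched, and so is a link, or $[x,y]$ is a link and we have the walk $u-i-x\sim y-j-v$. Either way, $u$ and $v$ are 4-close.

(b), (c) Let $[i,j]$ be regular. Suppose that an edge $e$ lies on the route of its witness $[u,v]$ but not on that of its witness $[x,y]$. Up to symmetry, either $e=ij$, or $e=iu$ with $u\ne j$. The ends of $e$ are then joined, avoiding $e$, by

$$i-x\sim y-j\qquad\text{or}\qquad u\sim v-j-y\sim x-i,$$

respectively. A step along a correct pair can be omitted. Now $e$ contains $i$ or $j$, so it is not suspect. Hence one of the two witnesses is wrong and is not a link in the run without $e$.

This is impossible if $[i,j]$ is the first to use $e$, which proves (b). It is also impossible if each of the two witnesses is a seed or correct. This proves (c), because any two witnesses admit such an edge $e$. Indeed, they differ on some side, say $u\ne x$; name them so that $u\neq j$ and take $e=iu$. ∎

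**Lemma 3.** $|U|=O(S)$.

PROOF. *First uses.* Suppose that a regular match $[i,j]$ is the first to use an edge $e$. By Lemma 2(b), $e$ lies on all its routes.

If $e=ij$, every witness is a wrong pair of the form $[j,\cdot]$ or $[\cdot,i]$. By Lemma 2(a), none is a seed. So they are matches, one of each form, and $[i,j]$ leaves both ends of $e$ matched on both sides.

Otherwise, up to exchanging left and right, $e=iu$ with $u\ne j$, and every witness has left node $u$. At most one of them is a match. By Lemma 2(c), it follows that $r=2$ and that the witnesses are a seed $[u,v]$ and a wrong match $[u,u']$ that is not a seed. The node $j$ is a common neighbour of $v$ and $u'$ in $G$. It is the only one, because every edge on a 4-cycle is suspect. So the seed $[u,v]$ determines $u'$, then $j$, and then the match $[i,j]$.

Counting both sides and using Lemma 2(a), at most $2S$ matches arise in this way from wrong seeds. If instead the seed is $[u,u]$, call $[i,j]$ a *left slide*, and call $e\in E_1$ its *left arrow* $i\to u$. No two left arrows have the same head. Once a left slide is made, both ends of its arrow are matched on the left. Right slides and arrows are defined symmetrically.

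Let $Y$ consist of all nodes on the routes of the irregular wrong matches and of the at most $2S$ matches just counted. Then $|Y|=O(S)$. A correct match uses only edges at its own node, which is not in $U$. We have therefore shown:

> (∗) If $x\in U\setminus Y$, $y\in U$ and the edge $xy$ is used, then the first match to use it either leaves $x$ matched on both sides or is a slide whose arrow joins $x$ and $y$.

*There are few slides.* Let $[i,j]$ be a left slide with witnesses $[u,u]$ and $[u,u']$. We claim that $j\in Y$.

Suppose not. Neither of the edges $ju,ju'\in E_2$ lies on both routes, so both were used earlier, while $j$ was unmatched on the right. By (∗), both are left arrows, and so they also lie in $E_1$. Since heads are distinct, $i\to u$ forces $u\to j$, which forces $j\to u'$. Thus $[u',u']$ is a seed.

The seeds $[u,u]$ and $[u',u']$ give $[j,j]$ its $r=2$ marks during the seed phase. So $j$ is matched on some side during that phase. But the two matches containing $j$ are the slides with arrows $i\to u$ and $j\to u'$. Each has a witness that is not a seed, so both are made after the seed phase. This contradiction proves the claim. By symmetry, there are at most $2|Y|$ slides.

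*Counting $U$.* Let $x\in U\setminus Y$. The first match containing $x$ is regular. By Lemma 2(c), one of its witnesses is a wrong match, so it uses an edge $xy$ with $y\in U$. Just after this match, $x$ is matched on one side only. By (∗), $x$ is an end of an arrow. Hence $|U|\le|Y|+4|Y|=O(S)$. ∎

We turn to the correct pairs. In *bootstrap percolation*, some nodes are active initially, and any node with at least $r$ active neighbours becomes active.

**Lemma 4.** *Fix $\gamma,\delta\in(0,1)$ and let $N=(1+o(1))nt^2$. In $G(N,q)$, activate each node independently with probability $\alpha=(1+\gamma)a/N$. The probability that bootstrap percolation ends with at most $(1-\delta)N$ active nodes is $e^{-\Omega(a)}$.*

PROOF. Process the active nodes one at a time. At step $k$, reveal the edges from the node being processed to the inactive nodes. None of these edges has been examined before, so the edge to $x$ can be decided by a variable $\xi_{x,k}$ from an independent Bernoulli$(q)$ array.

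For every $k\ge0$, let $A_k$ count the nodes $x$ that are initially active or satisfy $\xi_{x,1}+\dots+\xi_{x,k}\ge r$. If the process ends with $k$ active nodes, then $A_k=k$. Moreover, $A_k$ is binomial with mean

$$\mu_k=(1+\gamma)a+(1-\alpha)N\pi_k,\qquad \pi_k=\mathbb P[\mathrm{Bin}(k,q)\ge r].$$

We claim that there is a constant $\eta\in(0,1)$ such that $k\le(1-\eta)\mu_k$ for all $k\le(1-\delta)N$. This is clear for $k\le a$. By passing to subsequences, it remains to show that $\liminf\mu_k/k>1$ whenever $a<k=k(n)\le(1-\delta)N$ and $kq\to\lambda\in[0,\infty]$. Note that $\alpha\to0$ and $k\to\infty$, by (2).

If $\lambda=\infty$, then $\pi_k\to1$, so $\liminf\mu_k/k\ge1/(1-\delta)$. If $0<\lambda<\infty$, then $\mu_k=\Omega(N)$, while $k=O(1/q)=o(N)$. If $\lambda=0$, then $\pi_k\ge\binom kr q^r(1-q)^k=(1-o(1))(kq)^r/r!$. The definition of $b$ and the weighted AM–GM inequality then give

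$$\mu_k\ge(1-o(1))\left(\frac{r-1}{r}\,(1+\gamma)b+\frac1r\,\frac{k^r}{b^{r-1}}\right)\ge(1-o(1))\,(1+\gamma)^{1-1/r}\,k .$$

This proves the claim.

By (1), $\mathbb P[A_k\le k]\le e^{-\eta^2\mu_k/2}\le e^{-\eta^2a/2}$ for each $k\le(1-\delta)N$. Summing over $k$ proves the lemma, since $a\gg\log n$. ∎

We can now finish the proof. Let $m=\lfloor n^{2/3}\rfloor$. Lemmas 1 and 3 and Markov's inequality show that w.h.p.

$$\Psi(\mathcal M^*)\le|U|\le m.\tag{3}$$

Fix $\delta\in(0,1)$, and put $N=n_0-m$ and $\alpha=(1+\epsilon/2)a/N$. Then $\alpha\le\alpha_0$. By thinning the correct seeds, we obtain a set $I$ that contains each node of $V_0$ independently with probability $\alpha$, such that $[x,x]\in\mathcal A_0$ for all $x\in I$. By (2), $|I|=o(n)$ w.h.p.

The graph $H=(V_0,E_1\cap E_2)$ has distribution $G(n_0,q)$ and is independent of $I$. Apply Lemma 4 to $H-B$, with initial set $I\setminus B$, for each $m$-element set $B\subseteq V_0$. By (2), the probability of failure for at least one $B$ is at most

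$$n^m e^{-\Omega(a)}=o(1).$$

So w.h.p. at least $(1-\delta)N$ nodes become active for every $B$. By (3), we may choose $B\supseteq U\cap V_0$.

For this $B$, we show by induction that $[x,x]\in\mathcal M^*$ for every active node $x\notin I$. Such a node has $r$ neighbours $y$ in $H$ that became active earlier. Each $[y,y]$ is a seed or a match, so it gives $[x,x]$ a mark at some time. Since $x\notin U$, no wrong match blocks $[x,x]$, and it is matched. Therefore w.h.p.

$$(1-\delta)N-|I|\le\Lambda(\mathcal M^*)\le n_0 .$$

As $\delta$ is arbitrary, $\Lambda(\mathcal M^*)=nt^2\pm o(n)$ w.h.p. Together with (3), this proves Theorem 1. ∎

## 5. CONCLUSION

We have reproved the robustness theorem of [4] for NoisySeeds, under its hypotheses and for every fixed $r\ge2$. The proof comes down to comparing two quantities. With $D=n^{1/6-\epsilon}$, wrong matches occupy $O(D^4\log^2n)$ nodes in expectation. The percolation of correct pairs fails with probability $e^{-\Omega(n/D^2)}$. The union bound succeeds because $D^6\log^3n\ll n$, which is where the exponent $5/6$ enters.
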